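# Fluctuations of Dynamic String-Averaging Iterates in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

In this paper we prove a dimension-free quantitative form of the weak convergence of dynamic string-averaging methods. Consider projections onto finitely many closed convex sets with nonempty intersection $F$. Assume that the strings have bounded length, the weights are bounded away from zero, and every set is used within a fixed number of iterations. We show that each coordinate $\langle x_k,u\rangle$, $\|u\|=1$, of the exact iterates changes by $\epsilon$ or more on at most $C\,d(x_0,F)^2\epsilon^{-2}$ nonoverlapping time intervals. The constant $C$ depends only on the three bounds just listed. In $\mathbb R^d$ the same estimate holds in norm, with an additional factor $d$. We also treat computational errors, and show that in infinite dimension a bounded linear operator can replace the coordinate if and only if it is Hilbert–Schmidt.

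## 1 Preliminaries and the Main Result

Let $X$ be a real Hilbert space. We write $d(x,C)$ for the distance from $x$ to a set $C$ and $B(x,r)$ for a closed ball. Let $P_1,\dots,P_m:X\to X$, put $C_i=\operatorname{Fix}(P_i)$, and suppose that $F=\bigcap_i C_i\ne\emptyset$. We assume that there are $\bar c\in(0,1]$ and $\rho\ge1$ such that, for all $i$, all $x\in X$ and all $z\in C_i$,

$$\|P_i(x)-z\|^2\le\|x-z\|^2-\bar c\,\|x-P_i(x)\|^2,\tag{1}$$

$$d(x,C_i)\le\rho\,\|x-P_i(x)\|.\tag{2}$$

By (1), $C_i=\bigcap_{x\in X}\{z:\|P_i(x)-z\|\le\|x-z\|\}$, so $C_i$ is closed and convex.

Condition (1) is the standing assumption of Zaslavski [17, Chap. 2]. Condition (2) holds with $\rho=1$ when $P_i(X)=C_i$, as in Theorems 2.9–2.11 and 2.14 there. Projections onto arbitrary closed convex sets satisfy both conditions with $\bar c=\rho=1$. Note that (2) concerns one operator at a time. We assume no regularity of the family $\{C_1,\dots,C_m\}$.

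Next we describe the method. Fix natural numbers $\bar q,\bar N$ and a number $\Delta\in(0,1]$. A string is a vector $t=(t_1,\dots,t_{|t|})$ with entries in $\{1,\dots,m\}$. For each $k\ge1$, let $\Omega_k$ be a finite set of strings of length at most $\bar q$, with weights satisfying

$$w_k(t)\ge\Delta\quad(t\in\Omega_k),\qquad\sum_{t\in\Omega_k}w_k(t)=1.$$

We require that, for every $k$, each index $i$ occurs in some string of $\Omega_k\cup\dots\cup\Omega_{k+\bar N-1}$.

A sequence $\{x_k\}_{k\ge0}$ is a *run with errors* $\delta_k\ge0$ if, for all $k\ge1$, there are points $y_{k,t,j}$, $t\in\Omega_k$, such that

$$y_{k,t,0}=x_{k-1},\qquad\|y_{k,t,j}-P_{t_j}(y_{k,t,j-1})\|\le\delta_k\quad(1\le j\le|t|),$$

$$\Big\|x_k-\sum_{t\in\Omega_k}w_k(t)\,y_{k,t,|t|}\Big\|\le\delta_k .$$

The run is *exact* if all $\delta_k$ vanish. The parameters enter our estimates through the number

$$L=\bar c^{-1}\bar q\,\big(\bar N(\bar N-1+\rho^2\Delta^{-1})\big)^{1/2}.\tag{3}$$

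An *$n$-system* is a family of integers $0\le k_1<l_1\le k_2<l_2\le\dots\le k_n<l_n$. For a sequence $\{\xi_k\}$ in a normed space, define two quantities:

- $N_\epsilon(\xi_k)$, the number of *$\epsilon$-fluctuations*, is the supremum of all $n$ for which some $n$-system satisfies $\|\xi_{l_j}-\xi_{k_j}\|\ge\epsilon$ for every $j$.
- $V_n(\xi_k)$ is the supremum of $\sum_{j=1}^n\|\xi_{l_j}-\xi_{k_j}\|$ over all $n$-systems.

For a bounded linear operator $A$ from $X$ into a Hilbert space, let $\|A\|_{(n)}^2$ be the supremum of $\sum_j\|Af_j\|^2$ over orthonormal families $\{f_j\}$ with at most $n$ elements. Then $\|A\|_{HS}=\sup_n\|A\|_{(n)}$ is the Hilbert–Schmidt norm.

**Theorem 1.** *Assume (1) and (2). Let $\{x_k\}$ be a run with errors $\delta_k$ such that $\sigma:=(\bar q+1)\sum_k\delta_k<\infty$. Let $z\in F$ and $M>0$ satisfy*

$$\|x_k-z\|\le M,\qquad(\bar q+1)\delta_k\le M\qquad\text{for all }k,\tag{4}$$

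*and put $\Gamma=L(M^2+8M\sigma)$. Then for every $n$-system there is a set $J\subset\{1,\dots,n\}$ with $\operatorname{Card}(J)\ge n/4$ such that, for all real $c_j$,*

$$\Big\|\sum_{j\in J}c_j(x_{l_j}-x_{k_j})\Big\|\le32\,\Gamma^{1/2}\Big(\sum_{j\in J}c_j^2\Big)^{1/2}.\tag{5}$$

*Moreover, for every bounded linear operator $A$ from $X$ into a Hilbert space, every $\epsilon>0$ and every $n\ge1$,*

$$N_\epsilon(Ax_k)\le2^{12}\,\Gamma\,\|A\|_{HS}^2\,\epsilon^{-2},\tag{6}$$

$$V_n(Ax_k)\le240\,(n\Gamma)^{1/2}\|A\|_{(n)}.\tag{7}$$

Theorem 1 is proved in Sect. 3. By (1), condition (4) always holds with $z$ the point of $F$ nearest to $x_0$ and $M=d(x_0,F)+\sigma$. In particular, every exact run satisfies

$$N_\epsilon(\langle x_k,u\rangle)\le2^{12}L\,d(x_0,F)^2\epsilon^{-2}\qquad\text{if }\|u\|=1,$$

$$N_\epsilon(x_k)\le2^{12}L\,(\dim X)\,d(x_0,F)^2\epsilon^{-2}\qquad\text{if }\dim X<\infty.$$

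These bounds cannot be replaced by a uniform rate of convergence, as two lines meeting at a small angle show. Nonsummable errors are considered in Sect. 4, sharpness in Sects. 5 and 6, and proximal mappings in Sect. 7.

Note that [17, Theorem 2.15] counts the exact iterates which are not approximate solutions. It does not bound the movement of the iterates among approximate solutions, which may be far from $F$. Weak convergence of projection methods goes back to Bregman [6]. For dynamic string averaging, convergence theorems are given in [8, 3]. Norm convergence can fail already for two sets [12].

The closest quantitative results known to us need further structure.

- For subspaces, Sakai [16] bounds the squared displacement of an almost cyclic orbit by a multiple of the sum of its squared steps. Güntürk and Thao [11] obtain finite length for subspaces under a regularity assumption.
- For two convex sets, the iterates of $P_1P_2$ are self-contracted [4]. In $\mathbb R^d$ they therefore have finite length, with a bound depending on $d$ [9].
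- For Fejér monotone sequences in compact spaces, [13] gives rates of metastability in terms of a modulus of total boundedness. A fluctuation bound is stronger information [14].

To our knowledge, (6) is new even for alternating projections onto two convex sets. Its form is modeled on the variation and jump inequalities for martingales and ergodic averages [15, 5, 1].

## 2 Auxiliary Results

A curve or sequence $\gamma$ is *self-contracted* [10] if $\|\gamma(t_2)-\gamma(t_3)\|\le\|\gamma(t_1)-\gamma(t_3)\|$ whenever $t_1\le t_2\le t_3$. A run need not be self-contracted. We shall see, however, that it nearly approaches every iterate, past or future, whose residual is smaller than the current one. This leads to the following setting.

Let $z_0,\dots,z_K\in X$, let $\Theta>0$, and let $0=\tau_0\le\tau_1\le\dots\le\tau_K\le\Theta$. Let $\preceq$ be a linear order on $\{0,\dots,K\}$ with least element $0$. Assume that

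$$\|z_{k+1}-z_l\|^2\le\|z_k-z_l\|^2+\tau_{k+1}-\tau_k\quad\text{whenever }l\preceq k\text{ and }l\preceq k+1.\tag{8}$$

The word *lowest* always refers to $\preceq$. Intervals of indices refer to the usual order.

**Lemma 2.** *Let $p$ be lowest in $[p,k]$ and put $r=\tau_k-\tau_p$. Then*

$$\|z_i-z_p\|^2\le r\qquad(p\le i\le k).\tag{9}$$

*If, in addition, $a$ is lowest in $(p,k]$, then $\phi(i)=\|z_i-z_a\|^2$ satisfies*

$$\sum_{i=p}^{k-1}|\phi(i+1)-\phi(i)|\le10r.\tag{10}$$

*Proof.* Summing (8) with $l=p$ gives (9). Hence $0\le\phi\le4r$ on $[p,k]$, and the first term of (10) is at most $4r$. By (8) with $l=a$, the positive increments of $\phi$ on $[p+1,k]$ add up to at most $r$. The total variation of $\phi$ on that interval is therefore at most $2r+\phi(p+1)-\phi(k)\le6r$. ∎

**Proposition 3.** *For every $n$-system in $[0,K]$ there is a set $J\subset\{1,\dots,n\}$ with $\operatorname{Card}(J)\ge n/4$ such that, for all real $c_j$,*

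$$\Big\|\sum_{j\in J}c_j(z_{l_j}-z_{k_j})\Big\|\le21\,\Theta^{1/2}\Big(\sum_{j\in J}c_j^2\Big)^{1/2}.$$

*Proof.* Put $h=6\Theta/n$. We obtain $J$ by discarding three groups of indices.

*Step 1: moving the endpoints.* Let $W(k)=\{i\le k:\tau_i\ge\tau_k-h\}$, and let $\lambda(k)$ be the lowest element of this interval. Both endpoints of $W(k)$ are nondecreasing in $k$. So is $\lambda$: if $k<k'$ and $\lambda(k')<\lambda(k)$, then both indices lie in $W(k)\cap W(k')$, and each is lower than the other. By (9),

$$\|z_k-z_{\lambda(k)}\|^2\le h.\tag{11}$$

Discard every $j$ with $\tau_{l_j}-\tau_{k_j}>h$. There are at most $\Theta/h=n/6$ of them. For the other $j$ put

$$a_j=\lambda(k_j),\qquad b_j=\lambda(l_j).$$

Since $k_j\in W(l_j)$, the set $W(k_j)\cup W(l_j)$ is an interval. There are two cases.

If $a_j\preceq b_j$, then $a_j$ is lowest in $[a_j,l_j]$, and (9) gives $\|z_{l_j}-z_{a_j}\|^2\le2h$. We set $v_j=0$.

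If $b_j\prec a_j$, we call $j$ a *descent* and set $v_j=z_{b_j}-z_{a_j}$. Here $b_j\notin W(k_j)$, so $a_j\le k_j<b_j\le l_j$.

In both cases (11) yields

$$\|z_{l_j}-z_{k_j}-v_j\|^2\le(1+\sqrt2)^2h\le6h.\tag{12}$$

Since $\lambda$ is nondecreasing, $b_i\le a_j$ for descents $i<j$.

*Step 2: windows.* Let $j$ be a descent. Then $a_j$ and $b_j$ are nonzero, so we may define

$$p_j=\max\{i<a_j:i\prec a_j\},\qquad p_j'=\max\{i<b_j:i\prec b_j\}.$$

The index $a_j$ is lowest in $(p_j,k_j]$, and $p_j$ is lowest in $[p_j,k_j]$. Also $b_j$ is lowest in $(p_j,l_j]$, which implies $p_j'\le p_j$. Thus $b_j$ is lowest in $(p_j',l_j]$, and $p_j'$ is lowest in $[p_j',l_j]$.

Consider the open real interval $Q_j=(\tau_{p_j},\tau_{k_j})$. Since $p_j\notin W(k_j)$, its length satisfies $|Q_j|>h$. We claim that, for descents $i<j$,

$$Q_i\cap Q_j\ne\emptyset\quad\Longrightarrow\quad p_j\le p_i'<a_i<b_i\le a_j.\tag{13}$$

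Indeed, if the windows meet, then $p_j<k_i<b_i\le a_j$. Hence $p_j\prec a_j\preceq b_i$, and the definition of $p_i'$ gives $p_j\le p_i'$.

Discard every descent $j$ with $\tau_{k_j}-\tau_{p_j'}>2|Q_j|$. If $i<j$ are two such descents and their windows meet, then (13) gives

$$|Q_j|\ge\tau_{k_i}-\tau_{p_i'}>2|Q_i|.$$

So, for each integer $s\ge0$, the discarded descents with $2^sh<|Q_j|\le2^{s+1}h$ have disjoint windows. The number discarded at this step is at most $\sum_{s\ge0}\Theta/(2^sh)=n/3$.

*Step 3: inner products.* Let $\mathcal D$ be the set of remaining descents, and let $j\in\mathcal D$. Then

$$\tau_{l_j}-\tau_{p_j'}\le2|Q_j|+h\le3|Q_j|.$$

Applying (9) on $[p_j',l_j]$, we obtain

$$\|v_j\|^2\le12|Q_j|.\tag{14}$$

The function $k\mapsto2\langle z_k,v_j\rangle$ differs by a constant from $\|z_k-z_{a_j}\|^2-\|z_k-z_{b_j}\|^2$. Apply (10) to the first of these terms on $[p_j,k_j]$ and to the second on $[p_j',l_j]$. This gives

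$$\sum_{k=p_j}^{k_j-1}|\langle z_{k+1}-z_k,v_j\rangle|\le\tfrac12\big(10|Q_j|+30|Q_j|\big)=20|Q_j|.$$

The intervals $[a_i,b_i]$ do not overlap. It follows from (13) that

$$\sum\big\{|\langle v_i,v_j\rangle|:\ i\in\mathcal D,\ i<j,\ Q_i\cap Q_j\ne\emptyset\big\}\le20|Q_j|.\tag{15}$$

*Step 4: averaging over the windows.* Estimate (15) says nothing about pairs with disjoint windows. To remove these pairs, we spread each vector $v_j$ over its window. Put

$$\chi_j=|Q_j|^{-1}\mathbf 1_{Q_j},\qquad H_{ij}=\langle v_i,v_j\rangle\int_0^\Theta\chi_i\chi_j\,ds\qquad(i,j\in\mathcal D).$$

The integral is at most $|Q_j|^{-1}$, and it vanishes for disjoint windows. By (14) and (15), $H_{jj}\le12$ and $\sum_{i<j}|H_{ij}|\le20$. Hence $\sum_{i,j}|H_{ij}|\le52n$.

Discard every $j\in\mathcal D$ with $\sum_{i\in\mathcal D}|H_{ij}|>208$. There are at most $n/4$ of them. Let $J$ consist of all indices which have never been discarded. Then

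$$\operatorname{Card}(J)\ge n-n/6-n/3-n/4=n/4.$$

Since $\int\chi_j=1$, the Cauchy–Schwarz inequality and the bound $2|c_ic_j|\le c_i^2+c_j^2$ give

$$\Big\|\sum_{j\in J}c_jv_j\Big\|^2=\Big\|\int_0^\Theta\sum_{j\in J\cap\mathcal D}c_j\chi_j(s)v_j\,ds\Big\|^2\le\Theta\sum_{i,j\in J\cap\mathcal D}c_ic_jH_{ij}\le208\,\Theta\sum_{j\in J}c_j^2.$$

By (12),

$$\Big\|\sum_{j\in J}c_j(z_{l_j}-z_{k_j}-v_j)\Big\|^2\le6hn\sum_{j\in J}c_j^2=36\,\Theta\sum_{j\in J}c_j^2.$$

As $\sqrt{208}+6<21$, Proposition 3 is proved. ∎

## 3 Proof of Theorem 1

Put $R(y)=\max_id(y,C_i)$, $s_k=(\bar q+1)\delta_k$, $\mathcal E=M^2+8M\sigma$ and

$$\kappa=(\bar q/\bar c)^{1/2},\qquad\kappa_1=\kappa\bar N^{1/2},\qquad\kappa_2=\kappa(\bar N-1+\rho^2\Delta^{-1})^{1/2}.$$

Then $1\le\kappa_1\le\kappa_2$, $L=\kappa_1\kappa_2$ and $\Gamma=L\mathcal E$.

*Step 1: one iteration.* For all $x,y,p\in X$,

$$\|P_i(x)-y\|^2-\|x-y\|^2=\|P_i(x)-p\|^2-\|x-p\|^2+2\langle x-P_i(x),y-p\rangle.\tag{16}$$

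Let $p$ be the point of $C_i$ nearest to $y$. By (1),

$$\|P_i(x)-y\|^2\le\|x-y\|^2-\bar c\|x-P_i(x)\|^2+2\|x-P_i(x)\|R(y).\tag{17}$$

Define

$$r_{k,t,j}=\|y_{k,t,j-1}-P_{t_j}(y_{k,t,j-1})\|,\qquad e_k=\Big(\bar c\sum_{t\in\Omega_k}w_k(t)\sum_jr_{k,t,j}^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality gives

$$\sum_tw_k(t)\sum_jr_{k,t,j}\le\kappa e_k,\qquad\sum_jr_{k,t,j}\le\kappa\Delta^{-1/2}e_k\quad(t\in\Omega_k).\tag{18}$$

In particular,

$$\|x_k-x_{k-1}\|\le\kappa e_k+s_k.\tag{19}$$

By (1) and (4), the points $y_{k,t,j}$, their images under the operators, and their averages lie in $B(z,2M)$. For $y\in B(z,M)$, the function $\|\cdot-y\|^2$ is convex and $6M$-Lipschitz on this ball. Sum (17) along each string, average over the strings, and use (18). We obtain

$$\|x_k-y\|^2\le\|x_{k-1}-y\|^2-e_k^2+2\kappa e_kR(y)+6Ms_k\qquad(y\in B(z,M)).\tag{20}$$

*Step 2: one block.* For $b\ge0$ put $u_b=x_{b\bar N}$. Let $E_b^2=\sum e_k^2$ and $S_b=\sum s_k$, where both sums run over $b\bar N<k\le(b+1)\bar N$.

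Fix $i$. There are $k$ in this range, $t\in\Omega_k$ and $j$ with $t_j=i$. By (2), (18) and (19),

$$\begin{aligned}d(u_b,C_i)&\le\|u_b-x_{k-1}\|+\|x_{k-1}-y_{k,t,j-1}\|+\rho\,r_{k,t,j}\\&\le\kappa\sum_{b\bar N<k'<k}e_{k'}+\rho\kappa\Delta^{-1/2}e_k+S_b\le\kappa_2E_b+S_b.\end{aligned}\tag{21}$$

Put $f=R/\kappa_2$ and $G_b=\max\{E_b,f(u_b)\}$. We have $f(u_b)\le M$ and, by (21), $f(u_b)\le E_b+S_b$. Hence $G_b^2\le E_b^2+2MS_b$. Summing (20) over the block, we find that for all $y\in B(z,M)$,

$$\|u_{b+1}-y\|^2\le\|u_b-y\|^2-G_b^2+2LG_bf(y)+8MS_b.\tag{22}$$

The choice $y=z$ gives

$$\sum_ke_k^2\le\sum_bG_b^2\le\mathcal E.\tag{23}$$

*Step 3: the order.* Fix an $n$-system and an integer $K>l_n$. Put $z_0=z$ and $z_{b+1}=u_b$ for $0\le b<K$. Declare $0$ to be lowest, and order the indices $b+1$ by increasing value of $G_b$, breaking ties arbitrarily. Define

$$\tau_0=0,\qquad\tau_1=M^2,\qquad\tau_{b+2}=\tau_{b+1}+(2L-1)G_b^2+8MS_b.$$

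For $k=0$, condition (8) says that $\|x_0-z\|\le M$. If $l\preceq b+1$, then $f(z_l)\le G_b$, so (8) for $k=b+1$ follows from (22). By (23), $\tau_K\le2L\mathcal E$. Thus Proposition 3 applies with $\Theta=2\Gamma$.

*Step 4: proof of (5).* If $[k_j,l_j]$ contains at least two multiples of $\bar N$, let $\xi_j$ be the increment of the run between the first and the last of them. Otherwise put $\xi_j=0$. Apply Proposition 3 to the indices of the first kind, and add all indices of the second kind. We obtain a set $J$ with $\operatorname{Card}(J)\ge n/4$ and

$$\Big\|\sum_{j\in J}c_j\xi_j\Big\|\le21(2\Gamma)^{1/2}\Big(\sum_{j\in J}c_j^2\Big)^{1/2}.$$

Each vector $x_{l_j}-x_{k_j}-\xi_j$ is a sum of at most two increments over intervals of length at most $\bar N$. None of these intervals overlap. For such an interval $[k,l]$, put

$$\alpha=\kappa_1\Big(\sum_{k<i\le l}e_i^2\Big)^{1/2},\qquad\beta=\sum_{k<i\le l}s_i.$$

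By (4) and (19), $\|x_l-x_k\|\le\min\{2M,\alpha+\beta\}$, and so $\|x_l-x_k\|^2\le\alpha^2+4M\beta$. Using $\kappa_1^2\le L$ and (23), we get

$$\sum_j\|x_{l_j}-x_{k_j}-\xi_j\|^2\le2(L\mathcal E+4M\sigma)\le3\Gamma.$$

Since $21\sqrt2+\sqrt3<32$, inequality (5) follows.

*Step 5: proof of (6) and (7).* Define $U:\mathbb R^J\to X$ by $Uc=\sum_{j\in J}c_j(x_{l_j}-x_{k_j})$. Its range has dimension at most $n$. By (5),

$$\sum_{j\in J}\|Ax_{l_j}-Ax_{k_j}\|^2=\|AU\|_{HS}^2\le\|A\|_{(n)}^2\|U\|^2\le2^{10}\Gamma\|A\|_{(n)}^2.\tag{24}$$

If every increment has norm at least $\epsilon$, the left side is at least $n\epsilon^2/4$. This proves (6).

By (24), the indices in $J$ contribute at most $32(n\Gamma)^{1/2}\|A\|_{(n)}$ to $\sum_j\|Ax_{l_j}-Ax_{k_j}\|$. At most $3n/4$ indices remain, and we repeat the argument with them. Since $32\sum_{s\ge0}(3/4)^{s/2}<240$, we obtain (7). This completes the proof of Theorem 1. ∎

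## 4 Asymptotic Behavior of Inexact Iterates

We keep the assumptions of Sect. 1 on the operators, strings and weights. The first consequence concerns an exact solution of the common fixed point problem.

**Theorem 4.** *Under the assumptions of Theorem 1, $\{x_k\}$ converges weakly to a point $x_*\in F$. Let $A$ be Hilbert–Schmidt and $\epsilon>0$. Store the value $Ax_0$, and replace the stored value by $Ax_k$ whenever the two differ by at least $\epsilon$. Then at most $2^{12}\Gamma\|A\|_{HS}^2\epsilon^{-2}$ replacements occur, and the last stored value lies within $\epsilon$ of $Ax_*$. Moreover, for every $r>2$ and every $n$-system,*

$$\sum_{j=1}^n\|Ax_{l_j}-Ax_{k_j}\|^r\le\frac r{r-2}\big(64\,\Gamma^{1/2}\|A\|_{HS}\big)^r.\tag{25}$$

*Proof.* By (6), $\{\langle x_k,u\rangle\}$ is a Cauchy sequence for every $u$. Hence the bounded sequence $\{x_k\}$ has a weak limit $x_*$. By (23), $R(u_b)\le\kappa_2G_b\to0$. The function $R^2$ is convex and continuous, so $R(x_*)=0$ and $x_*\in F$.

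Each replacement is an $\epsilon$-fluctuation, so (6) bounds their number. After the last one, $Ax_k$ stays in the ball of radius $\epsilon$ about the stored value. This ball is weakly closed and therefore contains $Ax_*$.

Finally, by (6) the $j$th largest increment in (25) is at most $64(\Gamma/j)^{1/2}\|A\|_{HS}$, and $\sum_jj^{-r/2}\le r/(r-2)$. ∎

For projections the weak convergence itself is known [3]. Note that Theorem 4 bounds the number of replacements but not the time of the last one.

Now suppose that the errors are only bounded by a constant.

**Theorem 5.** *Let $\{x_k\}$ be a run with errors $\delta_k\le\delta$. Let $z\in F$ and $M>0$ satisfy $(\bar q+1)\delta\le M$ and $\|x_k-z\|\le M$ for $k_0\le k\le k_0+T$. Then, for every Hilbert–Schmidt operator $A$ and every $\epsilon>0$, the number of $\epsilon$-fluctuations of $Ax_{k_0},\dots,Ax_{k_0+T}$ is at most*

$$2^{12}LM\big(M+8(\bar q+1)\delta T\big)\|A\|_{HS}^2\,\epsilon^{-2}.$$

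*Proof.* Start the run at $x_{k_0}$ and continue it without errors after $T$ iterations. By (1), the new run stays in $B(z,M)$. Apply (6). ∎

Thus, along a bounded run, the frequency of $\epsilon$-fluctuations of each coordinate is $O(\delta\epsilon^{-2})$. A condition which guarantees boundedness is given in [17, Theorem 2.7].

## 5 Sharpness of the Estimates

By an *alternating orbit* we mean a sequence $x_k=(P_1P_2)^k(x_0)$, where $P_1,P_2$ are the projections onto two intersecting closed convex sets and $d(x_0,C_1\cap C_2)\le1$. It is an exact run with $L=2$. The next result shows that, for this value of $L$, inequality (7) is optimal up to an absolute factor for every $A$ and every $n$.

**Theorem 6.**

*(a) Let $\dim X=\infty$. For every bounded linear operator $A$ and every $n\ge1$ there is an alternating orbit with*

$$V_n(Ax_k)\ge\tfrac12\,n^{1/2}\|A\|_{(n)}.$$

*Consequently, if $N_\epsilon(Ax_k)\le C\epsilon^{-2}$ for all $\epsilon>0$ and all alternating orbits, then $\|A\|_{HS}^2\le16C$.*

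*(b) In $\mathbb R^d$, $d\ge3$, there is an alternating orbit with $N_{1/2}(x_k)\ge\lfloor(d-1)/2\rfloor$.*

*(c) Let $\dim X=\infty$ and $\|u\|=1$. The sums $\sum_j\langle x_{l_j}-x_{k_j},u\rangle^2$, taken over all systems and all alternating orbits, are unbounded. Thus (25) has no counterpart for $r=2$.*

Theorem 6 is proved in Sect. 6. The dependence on $\bar q\bar N$, on $\epsilon$ and on the errors is already optimal in dimension three.

**Theorem 7.** *Let $\bar q\ge1$, $\bar N\ge2$ and $0<\epsilon\le1/8$. There are projections onto lines in $\mathbb R^3$, strings with $\Delta=1$ (so that $L=\bar q\bar N$), and a unit vector $u$ with the following properties.*

*(a) Some exact run with $M=1$ satisfies $N_\epsilon(\langle x_k,u\rangle)\ge L/(160\epsilon^2)$.*

*(b) There are runs with $M=1$ and arbitrarily large finite $\sigma$ which satisfy $N_\epsilon(\langle x_k,u\rangle)\ge L\sigma/(160\epsilon^2)$.*

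*Proof.* Put $m=\bar q\bar N$ and $u=(1,0,0)$. Let $C_i$ be the line spanned by the unit vector

$$v_i=\big(2\epsilon\cos(2\pi i/m),\ 2\epsilon\sin(2\pi i/m),\ (1-4\epsilon^2)^{1/2}\big).$$

Apply the projections cyclically, using one string of length $\bar q$ in each iteration, and take $x_0=v_0$, $z=0$. We have $P_i(v_{i-1})=(1-\delta)v_i$, where

$$0<\delta=4\epsilon^2(1-\cos(2\pi/m))\le8\pi^2\epsilon^2m^{-2}.$$

The exact run satisfies

$$\langle x_k,u\rangle=2\epsilon(1-\delta)^{k\bar q}\cos(2\pi k/\bar N).$$

For $0\le j\le m/(16\pi^2\epsilon^2)$, Bernoulli's inequality gives $(1-\delta)^{jm}\ge1/2$. For these $j$ the coordinate is at least $\epsilon$ at $k=j\bar N$ and is negative at $k=j\bar N+\lfloor\bar N/2\rfloor$. This proves (a).

For (b), use errors of size $\delta$ to replace $(1-\delta)v_i$ by $v_i$ during the first $\nu\bar N$ iterations, and continue exactly. Condition (4) holds because $(\bar q+1)\delta\le m\delta\le1$. There are at least $\nu$ fluctuations, while

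$$L\sigma=m(\bar q+1)\nu\bar N\delta\le2m^2\nu\delta\le16\pi^2\epsilon^2\nu.$$

Theorem 7 is proved. ∎

*Remark 8.* Condition (1) alone does not give a uniform bound. In the plane, let $P$ be the rotation through a small angle $\theta$, multiplied by $\cos\theta$. It satisfies (1) with $\bar c=1$. The first coordinate of $P^k(1,0)$ is $\cos^k\theta\,\cos k\theta$, and its number of $\frac12$-fluctuations tends to infinity as $\theta\to0$.

*Remark 9.* Theorems 6 and 7 test the factors of our estimates separately. We do not claim that the product $L\,(\dim X)\,\epsilon^{-2}$ is attained jointly, or that the dependence of (3) on $\Delta$ is optimal.

## 6 Proof of Theorem 6

We first show that alternating projections can follow any finite self-contracted sequence. The use of circular arcs and rapidly decreasing coefficients is inspired by the examples of Baillon [2] and Hundal [12].

**Lemma 10.** *Let $z_0,\dots,z_n$ be self-contracted, let their span have codimension at least $n+1$ in $X$, and let $\eta>0$. Then there are a hyperplane $C_1$, a closed convex set $C_2$ with $z_n\in C_1\cap C_2$, and integers $0=k_0<\dots<k_n$ such that*

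$$\|(P_1P_2)^{k_j}(z_0)-z_j\|\le\eta\qquad(0\le j\le n).$$

*Proof.* Choose orthonormal vectors $g_0,\dots,g_n$ orthogonal to all $z_j$, and put $C_1=g_0^\perp$.

*Step 1: semicircles.* For $1\le j\le n$ put $o_j=(z_{j-1}+z_j)/2$, $d_j=(z_j-z_{j-1})/2$ and

$$\gamma_j(s)=o_j-d_j\cos s+\|d_j\|\,g_j\sin s\qquad(0\le s\le\pi).$$

These arcs form a curve in $C_1$ through $z_0,\dots,z_n$. We claim that every point $y$ which follows $\gamma_j(s)$ on this curve satisfies

$$\langle\gamma_j'(s),y-\gamma_j(s)\rangle=\langle\gamma_j'(s),y-o_j\rangle\ge0.\tag{26}$$

If $y=\gamma_j(s')$ with $s'\ge s$, the inner product equals $\|d_j\|^2\sin(s'-s)$. If $y$ lies on $\gamma_i$ with $i>j$, it equals $\langle d_j,\bar y-o_j\rangle\sin s$ for some $\bar y\in[z_{i-1},z_i]$. This is nonnegative, because self-contractedness gives $\langle d_j,z_l-o_j\rangle\ge0$ for $l\ge j$.

*Step 2: nested sets.* Divide each arc into $\nu$ parts of angle $\theta=\pi/\nu$. Denote the division points by $p_0,\dots,p_I$, where $I=n\nu$, and put $D_i=\operatorname{conv}\{p_i,\dots,p_I\}$. If $p_i=\gamma_j(s)$ with $s>0$, then

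$$p_{i-1}=p_i-\gamma_j'(s)\sin\theta-(1-\cos\theta)(p_i-o_j).$$

By (26), the projection of $p_i-\gamma_j'(s)\sin\theta$ onto $D_i$ is $p_i$. Hence $\|P_{D_i}(p_{i-1})-p_i\|\le\theta^2\|d_j\|/2$.

Define $y_0=z_0$ and $y_i=P_{D_i}(y_{i-1})$. Since projections are nonexpansive, for large $\nu$ we have

$$\|y_i-p_i\|\le\frac{\pi^2}{2\nu}\sum_j\|d_j\|\le\eta/2\qquad(0\le i\le I).\tag{27}$$

*Step 3: one convex set.* For $\mu\in[0,\infty)^I$ put

$$\varphi_\mu=\sum_{i=1}^I\mu_i\,d(\cdot,D_i),\qquad C_2=\{x+sg_0:\ x\in C_1,\ s\ge\varphi_\mu(x)\}.$$

Then $C_2$ is closed and convex, and $z_n\in C_1\cap C_2$. For $x\in C_1$, the point $T_\mu(x):=P_1P_2(x)$ minimizes $\|y-x\|^2+\varphi_\mu(y)^2$ over $y\in C_1$. The map $T_\mu$ is nonexpansive. By strong convexity,

$$\|T_\mu(x)-T_{\mu'}(x)\|^2\le\sup\big\{|\varphi_\mu(y)^2-\varphi_{\mu'}(y)^2|:\ y\in B(z_n,\|x-z_n\|)\big\}.$$

Hence each iterate $T_\mu^k(y_0)$ depends continuously on $\mu$.

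We show by induction on $i$ that there are $\mu$ with $\mu_l=0$ for $l>i$, and integers $0=n_0<\dots<n_i$, such that

$$\|T_\mu^{n_l}(y_0)-y_l\|<\eta/2\qquad(0\le l\le i).\tag{28}$$

This is trivial for $i=0$. Suppose that it holds for some $i<I$. By continuity, we may give $\mu_{i+1}$ a small positive value without destroying (28). Now $\varphi_\mu\ge\mu_{i+1}d(\cdot,D_{i+1})$, with equality on $D_i$. For $x\in D_i$, the minimizer of $\|y-x\|^2+\mu_{i+1}^2d(y,D_{i+1})^2$ is

$$\frac{x+\mu_{i+1}^2P_{D_{i+1}}(x)}{1+\mu_{i+1}^2}.$$

This point lies in $D_i$, so it equals $T_\mu(x)$. Consequently $T_\mu^k(y_i)\to y_{i+1}$ as $k\to\infty$. By nonexpansiveness and (28), $\|T_\mu^{n_i+k}(y_0)-y_{i+1}\|<\eta/2$ for large $k$. This completes the induction.

Lemma 10 follows from (27) and (28) with $k_j=n_{j\nu}$. ∎

*Proof of (a).* We may assume $A\ne0$. Choose an $n$-dimensional subspace $Z$ with $\|A|_Z\|_{HS}\ge0.9\|A\|_{(n)}$. Let $z_0,\dots,z_n$ be the vertices of a regular simplex in $Z$ with unit edges, moved by a uniformly random orthogonal transformation of $Z$. Equidistant points form a self-contracted sequence.

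Each edge $\xi$ is uniformly distributed on the unit sphere of $Z$. With $S=(A|_Z)^*(A|_Z)$,

$$\mathbb E\|A\xi\|^2=\frac{\operatorname{tr}S}n,\qquad\mathbb E\|A\xi\|^4=\frac{(\operatorname{tr}S)^2+2\operatorname{tr}(S^2)}{n(n+2)}\le3\Big(\frac{\operatorname{tr}S}n\Big)^2.$$

Hölder's inequality gives $\mathbb E\|A\xi\|\ge(\operatorname{tr}S/(3n))^{1/2}$. So some position of the simplex satisfies

$$\sum_{j=1}^n\|Az_j-Az_{j-1}\|\ge0.9\,(n/3)^{1/2}\|A\|_{(n)}>\tfrac12n^{1/2}\|A\|_{(n)}.$$

Lemma 10 with small $\eta$ gives the required orbit.

If $N_\epsilon(Ax_k)\le C\epsilon^{-2}$ for all $\epsilon$, then the $j$th largest increment in any system is at most $(C/j)^{1/2}$. Hence $V_n(Ax_k)\le2(Cn)^{1/2}$, and $\|A\|_{(n)}^2\le16C$ for every $n$.

*Proof of (b).* Apply Lemma 10, with $\eta=1/4$, to a regular simplex with unit edges in a subspace of dimension $n=\lfloor(d-1)/2\rfloor$.

*Proof of (c).* Let $u,f_1,f_1',f_2,f_2',\dots$ be orthonormal. Put $\alpha_j=1/(4\sqrt j)$ for even $j$ and $\alpha_j=0$ for odd $j$. Define

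$$z_j=\alpha_ju+\frac{f_1+\dots+f_j}{2\sqrt j}+\beta_jf_j'\qquad(j\ge1),$$

where $\beta_j$ is chosen so that $\|z_j\|=1$. For $i<l$ we have $\langle z_i,z_l\rangle=\alpha_i\alpha_l+\frac14(i/l)^{1/2}$. Hence, for $i+1<l$,

$$\langle z_{i+1}-z_i,z_l\rangle\ge\frac{\sqrt{i+1}-\sqrt i}{4\sqrt l}-\frac1{16\sqrt{il}}\ge0.$$

The left side is also nonnegative for $l=i+1$. Thus $z_1/2,\dots,z_n/2$ is self-contracted and has diameter at most $1$. Since $\sum_j(\alpha_{j+1}-\alpha_j)^2=\infty$, assertion (c) follows from Lemma 10 with $n$ large and $\eta$ small. Theorem 6 is proved. ∎

## 7 Proximal Mappings and Gradient Flows

Proposition 3 also applies in two situations where (2) is not available.

**Theorem 11.** *Let $P_i$ be the proximal mappings of proper lower semicontinuous convex functions $g_1,\dots,g_m$ with a common minimizer. Let the strings and weights be as in Sect. 1, and define $L$ by (3) with $\bar c=\rho=1$. Then Theorems 1, 4 and 5 hold without assumption (2), with $2L^2$ in place of $L$.*

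*Proof.* Normalize $\min g_i=0$ and put

$$\phi_i(x)=\min_y\big(2g_i(y)+\|x-y\|^2\big)^{1/2}.$$

The minimum is attained at $P_i(x)$. The function $\phi_i$ is $1$-Lipschitz, vanishes exactly on $C_i$, and satisfies $\|x-P_i(x)\|\le\phi_i(x)$. Its square is convex. Since $x-P_i(x)\in\partial g_i(P_i(x))$, for every $p$ we have

$$\|P_i(x)-p\|^2\le\|x-p\|^2-\phi_i(x)^2+2g_i(p).$$

This implies (1) with $\bar c=1$. Taking $p=P_i(y)$ in (16), we obtain

$$\|P_i(x)-y\|^2\le\|x-y\|^2-\phi_i(x)^2+2\phi_i(x)\phi_i(y)+\phi_i(y)^2.$$

Use this inequality in place of (17), with $R=\max_i\phi_i$ and $r_{k,t,j}=\phi_{t_j}(y_{k,t,j-1})$. Relations (18) and (19) are unchanged, and (21) holds with $\phi_i(u_b)$ on the left. The right side of (22) gains the term $\bar q\bar NR(y)^2=L^2f(y)^2$. This term vanishes at $y=z$, so (23) is unchanged.

In Step 3 of Sect. 3, add $L^2G_b^2$ to $\tau_{b+2}-\tau_{b+1}$. Then $\tau_K\le(2L+L^2)\mathcal E\le2(2L^2)\mathcal E$. The remaining arguments apply with $\Gamma=2L^2\mathcal E$. ∎

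**Theorem 12.** *Let $\gamma$ be a self-contracted curve or sequence in $X$ of finite diameter $D>0$. Then (5)–(7) hold for $\gamma$ with $\Gamma=D^2$, the systems being taken in the domain of $\gamma$.*

*Proof.* Let $t_1<\dots<t_K$ be the times occurring in a system. Put $z_k=\gamma(t_k)$ for $k\ge1$ and $z_0=z_K$. Use the order $0\prec K\prec K-1\prec\dots\prec1$, and set $\tau_k=D^2$ for $k\ge1$. Then (8) holds with $\Theta=D^2$. Proposition 3 gives (5), and Step 5 of Sect. 3 gives (6) and (7). ∎

Note that solutions of $x'(t)\in-\partial g(x(t))$, with $g$ proper, lower semicontinuous and convex, are self-contracted. Indeed, for almost all $t<s$,

$$\frac d{dt}\|x(t)-x(s)\|^2\le2\big(g(x(s))-g(x(t))\big)\le0.$$

They are bounded when $g$ has a minimizer. In that case Theorem 12 is a dimension-free quantitative form of Bruck's weak convergence theorem [7].
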